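# Drift at the Optimum: Sharper Theory for Local SGD on Identical and Heterogeneous Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze Local SGD on smooth convex problems with identical and with heterogeneous data, under the assumptions of Khaled, Mishchenko and Richtárik (2020). In the best known bounds, the cost of local steps is the global smoothness constant times a variance. We replace this cost by a Bregman divergence at the optimum, which is never larger and can be of smaller order. At a minimum of order $p$, the drift term after $R$ rounds improves from $R^{-2/3}$ to $R^{-p/(p+1)}$. With linearly decaying stepsizes, the same bounds hold for the last iterate, with no logarithmic factor. We also prove matching lower bounds for the drift term, in which the stepsize may change from round to round.

## 1 Introduction

When a model is trained on many devices, sending it over the network often costs more than updating it. Local SGD, the core of Federated Averaging (McMahan et al., 2017), therefore lets each device take several steps between communications. Given $M$ devices with losses $f_m(x)=\mathbb E_{z\sim\mathcal D_m}f_m(x,z)$, it aims to solve

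$$\min_{x\in\mathbb R^d}\Big\{f(x)=\frac1M\sum_{m=1}^Mf_m(x)\Big\}.\tag{1}$$

> **Algorithm 1 (Local SGD).** Input: a point $x_0$, stepsizes $\gamma_t$, and synchronization times $0=t_0<t_1<\dots<t_R=T$. Set $x_0^m=x_0$. For $t=0,\dots,T-1$:
> 1. Each node draws $z_t^m\sim\mathcal D_m$ independently and computes $g_t^m=\nabla f_m(x_t^m,z_t^m)$.
> 2. Each node sets $x_{t+1}^m=x_t^m-\gamma_tg_t^m$.
> 3. If $t+1$ is a synchronization time, the vectors $x_{t+1}^m$ are replaced by their average.

Round $r$ has length $H_r=t_{r+1}-t_r\le H$. The data are *identical* if $f_m=f$ for all $m$. In the *heterogeneous* regime no similarity between the $f_m$ is assumed.

In both regimes the local iterates drift apart within a round. The standard convex analysis bounds their squared distance and multiplies it by the smoothness constant $L$. This treats every loss as maximally curved in the direction in which its node drifts. Yet a node holding outliers under a robust loss has a large gradient and no curvature at all.

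We ask which curvature actually has to be paid for. We also ask for the resulting number of rounds $C(T)$ that suffices for the error $\mathcal O(1/\sqrt{MT})$ of fully synchronized SGD. The answer involves only the growth of the losses from the optimum, along their own stochastic gradients there. This is true even without strong convexity, when the iterates may stay far from that optimum throughout the run.

**Table 1: Convex objectives, identical data.** Here $p$ is the order of the minimum (Assumption 2). One can always take $p=2$.

| Noise bounded only at the optimum | Largest stepsize | Last iterate | $C(T)$ | Reference |
|---|---|---|---|---|
| ✓ | $\Theta(1/(LH))$ | ✗ | $M(MT)^{1/2}$ | Khaled et al. (2020), Theorem 4 |
| ✗ | $\Theta(1/L)$ | ✗ | $M(MT)^{1/2}$ | Woodworth et al. (2020a) |
| ✓ | $\Theta(1/L)$ | ✓ | $M(MT)^{1/p}$ | **Theorem 1** |

## 2 Related Work

Most analyses follow Stich (2019) and view the average iterate as a perturbed run of SGD. The results of Khaled et al. (2020) are our starting point. In this section, $B$ is the initial distance to the optimum, and $\sigma^2,\zeta^2$ are the noise and the heterogeneity there.

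Two of our tools come from elsewhere. The first is comparison with a shifted optimum. Mishchenko et al. (2020, 2022) introduced it for random reshuffling, including a federated version. Their *shuffling variance* and *shuffling radius* are Bregman divergences that govern convergence under strong convexity. Our drift measure is a two-sided analogue for independent sampling.

The second tool is linear stepsize decay, analyzed with a moving comparison point. We take it from Zamani and Glineur (2023) and Defazio et al. (2023); see also Jain et al. (2019). Last-iterate bounds for serial SGD with noise controlled only at the optimum appear in Attia et al. (2025), Garrigos et al. (2025) and Schliserman and Koren (2026). Wu et al. (2026) treat the decentralized subgradient method. We know of no earlier last-iterate bound that attains the rates (2) and (3) below.

### 2.1 Local SGD with Identical Data

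When the variance is at most $\sigma^2$ everywhere, Woodworth et al. (2020a) prove the rate

$$\frac{LB^2}{T}+\frac{\sigma B}{\sqrt{MT}}+\min\Big\{\frac{\sigma B}{\sqrt T},\frac{(L\sigma^2B^4)^{1/3}}{H^{1/3}R^{2/3}}\Big\}.\tag{2}$$

Glasgow et al. (2022) show that it is tight in the worst case for constant stepsizes. Faster rates are known when the Hessian is globally Lipschitz (Yuan and Ma, 2020). We do not assume this.

### 2.2 Local SGD with Heterogeneous Data

**Table 2: Convex objectives, heterogeneous data.**

| Drift term at stepsize $\gamma$ | Last iterate | $C(T)$ | Reference |
|---|---|---|---|
| $L\gamma^2H^2(\sigma^2+\zeta^2)$ | ✗ | $(MT)^{3/4}$ | Khaled et al. (2020), Theorem 5 |
| $L\gamma^2(H\sigma^2+H^2\zeta^2)$ | ✗ | $(MT)^{3/4}$ | Koloskova et al. (2020) |
| $\Delta(2\gamma)$, see (4) | ✓ | $(MT)^{(p+1)/(2p)}$ | **Theorem 2** |

The best rate known without a similarity assumption is due to Koloskova et al. (2020):

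$$\frac{LB^2}{R}+\frac{\sigma B}{\sqrt{MT}}+\frac{\big(L(\zeta^2+\sigma^2/H)B^4\big)^{1/3}}{R^{2/3}}.\tag{3}$$

Lower bounds of Woodworth et al. (2020b), Glasgow et al. (2022) and Patel et al. (2024) show that it is tight for constant stepsizes. A better bound must therefore use more about the problem than $L,B,\sigma,\zeta$.

Patel et al. (2026) improve the first term when the Hessians are similar, and their bound with linear speedup keeps the last term of (3). We improve the last term. Under strong convexity, other descriptions of the drift at the optimum were given by Wang et al. (2022) and Mangold et al. (2025). Karimireddy et al. (2020) proved a strongly convex lower bound for stepsizes that vary between rounds.

## 3 Settings and Contributions

**Assumption 1.** We have $M\ge2$, and $f$ has a minimizer $x_*$. Almost surely, $f_m(\cdot,z)$ is convex and $L$-smooth. The vector $\xi^m=\nabla f_m(x_*,z)$, $z\sim\mathcal D_m$, has a finite second moment.

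This is the setting of Theorems 4 and 5 of Khaled et al. (2020), and we assume it throughout. Put $f_*=f(x_*)$, $B=\|x_0-x_*\|$, $b_m=\nabla f_m(x_*)$ and

$$\sigma_p^p=\frac1M\sum_m\mathbb E\|\xi^m-b_m\|^p,\qquad\zeta_p^p=\frac1M\sum_m\|b_m\|^p,\qquad\sigma=\sigma_2,\quad\zeta=\zeta_2.$$

Their $\sigma_{\rm dif}^2$ equals $\sigma^2+\zeta^2$. For identical data, $\zeta=0$ and $\sigma=\sigma_{\rm opt}$.

Let

$$D_m(x)=f_m(x)-f_m(x_*)-\langle b_m,x-x_*\rangle,$$

and let $S_k^m$ be a sum of $k$ independent copies of $\xi^m$. We define the **drift at the optimum** as

$$\Delta(\gamma)=\max_{0\le k<H}\ \max_{s\in\{-1,1\}}\ \frac1M\sum_{m=1}^M\mathbb E\,D_m(x_*+s\gamma S_k^m).\tag{4}$$

The next assumption is used only to turn our bounds into explicit rates. It always holds with $p=2$ and $\Lambda=L/2$.

**Assumption 2 (minimum of order $p$).** For some $p\ge2$, we have $\sigma_p<\infty$ and $D_m(x)\le\Lambda\|x-x_*\|^p$ for all $x$ and $m$.

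**Contributions.**

1. For identical data, we bound the cost of local steps by $2\Delta(\gamma)$. The bound holds for every $\gamma\le1/(8L)$ and every $H$.
2. For arbitrarily heterogeneous data, we bound this cost by $6\Delta(2\gamma)$. This recovers (3) on every problem and improves its exponent when $p>2$.
3. In both regimes, the last iterate under linear decay satisfies exactly the same bound as the averaged iterate under a constant stepsize.
4. When $\sigma=0$, we show that the heterogeneous bound is tight for every function $\Delta$ that can occur. In both regimes we show that the exponent $p/(p+1)$ is optimal.

## 4 Convergence Theory

Write $\hat x_t=\frac1M\sum_mx_t^m$. Our first lemma compares $\Delta$ with the classical drift term. The notation $\mathcal O_p,\Omega_p$ hides factors that depend only on $p$. Proofs are in the supplementary material.

**Lemma 1.** The function $\Delta$ is continuous, convex and nondecreasing on $[0,\infty)$, and

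$$0\le\Delta(\gamma)\le\frac{L\gamma^2}{2}\big((H-1)\sigma^2+(H-1)^2\zeta^2\big).\tag{5}$$

Under Assumption 2, $\Delta(\gamma)=\mathcal O_p\big(\Lambda\gamma^p(\sqrt H\sigma_p+H\zeta_p)^p\big)$.

In the corollaries we take $T=RH$ and write

$$\mathcal R_p=\Lambda^{\frac1{p+1}}\Big(\frac{B^2(\zeta_p+\sigma_p/\sqrt H)}{R}\Big)^{\frac p{p+1}},\qquad\tilde\gamma=\frac{B^2}{T\mathcal R_p}.$$

Lemma 1 gives $\Delta(2\tilde\gamma)=\mathcal O_p(\mathcal R_p)$, so each corollary follows from its theorem by substitution. A stepsize candidate with zero denominator is read as $+\infty$.

### 4.1 Identical Data

**Theorem 1.** Let the data be identical and let $0<\gamma\le\frac1{8L}$. Run Algorithm 1 in one of two ways:

- (a) with $\gamma_t=\gamma$ and $x_{\rm out}=\frac1T\sum_{t<T}\hat x_t$;
- (b) with $\gamma_t=\gamma\frac{T-t}{T+1}$ and $x_{\rm out}=\hat x_T$.

In both cases,

$$\mathbb Ef(x_{\rm out})-f_*\le\frac{B^2}{\gamma T}+2\min\Big\{\gamma\sigma^2,\ \frac{\gamma\sigma^2}{M}+\Delta(\gamma)\Big\}.$$

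**Corollary 1.** Under Assumption 2, the choice $\gamma=\min\big\{\frac1{8L},\frac{B\sqrt M}{\sigma\sqrt T},\max\{\frac{B}{\sigma\sqrt T},\tilde\gamma\}\big\}$ gives

$$\mathbb Ef(x_{\rm out})-f_*=\mathcal O_p\Big(\frac{LB^2}{T}+\frac{\sigma B}{\sqrt{MT}}+\min\Big\{\frac{\sigma B}{\sqrt T},\mathcal R_p\Big\}\Big).$$

**Recovering known rates.** Taking $p=2$ gives (2), now also for the last iterate and with noise bounded only at $x_*$. When $H=1$ we have $\Delta=0$, and the bound is that of Minibatch SGD.

**Linear speedup.** With the problem constants fixed, the error is $\mathcal O(1/\sqrt{MT})$ once $R\ge M(MT)^{1/p}$. For $p=4$ this is $M^{5/4}T^{1/4}$ rounds, in place of $M^{3/2}T^{1/2}$.

### 4.2 Heterogeneous Data

The following is our main result.

**Theorem 2.** Let the data be arbitrary. Run Algorithm 1 in one of two ways:

- (a) with a constant stepsize $0<\gamma\le\frac1{4LH}$ and $x_{\rm out}=\frac1T\sum_{r<R}H_r\hat x_{t_r}$;
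- (b) with stepsize $\gamma\big(1-\frac{t_{r+1}}{T+H}\big)$ throughout round $r$, where $0<\gamma\le\frac1{10LH}$, and $x_{\rm out}=\hat x_T$.

In both cases,

$$\mathbb Ef(x_{\rm out})-f_*\le\frac{3B^2}{\gamma T}+\frac{6\gamma\sigma^2}{M}+6\Delta(2\gamma).$$

**Corollary 2.** Under Assumption 2, the choice $\gamma=\min\big\{\frac1{10LH},\frac{B\sqrt M}{\sigma\sqrt T},\tilde\gamma\big\}$ gives

$$\mathbb Ef(x_{\rm out})-f_*=\mathcal O_p\Big(\frac{LB^2}{R}+\frac{\sigma B}{\sqrt{MT}}+\mathcal R_p\Big).$$

**Comparison with earlier bounds.** For $\gamma\le\min\{\frac1{4L},\frac1{8L(H-1)}\}$, Theorem 5 of Khaled et al. (2020) bounds the error of the average of all $\hat x_t$ by

$$\frac{4B^2}{\gamma T}+\frac{20\gamma\sigma_{\rm dif}^2}{M}+16L\gamma^2(H-1)^2\sigma_{\rm dif}^2.$$

Part (a) covers these stepsizes, and by (5) it improves each of the three terms. Corollary 2 with $p=2$ is (3). For general $p$, linear speedup holds once $R\ge(MT)^{(p+1)/(2p)}$. As $p$ grows, this approaches the $(MT)^{1/2}$ rounds of Minibatch SGD.

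**Why both signs appear in $\Delta$.** Comparing node $m$ with $x_*-\gamma S_k^m$ controls $D_m$ at that node's iterates. For heterogeneous data this does not control $f$ at the shared iterate, and using smoothness to pass between the two would bring back $L\gamma^2H^2\zeta^2$. We instead add $\gamma(H_r-1-k)b_m$ to the comparison point. A summation by parts then produces the loss at the shared iterate directly (Lemma 4). The added shift points uphill, which accounts for the sign $s=1$ in (4).

The method also gives a strongly convex bound, in the spirit of Mishchenko et al. (2022). Unlike Theorem 3 of Khaled et al. (2020), it allows heterogeneous data and stepsizes that do not shrink with $H$.

**Theorem 3.** If each $f_m$ is $\mu$-strongly convex with $\mu>0$, and $\gamma_t=\gamma\in(0,1/L]$, then

$$\mathbb E\|\hat x_T-x_*\|^2\le(1-\gamma\mu)^TB^2+\frac{\gamma\sigma^2}{M-1}\Big(\frac1\mu+\gamma(H-1)\Big)+\frac{2\Delta(\gamma)}{\mu}.$$

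### 4.3 Lower Bounds

Here $M$ is even, $B>0$, and every round has length $H\ge2$. Call a run *admissible* if:

- its stepsizes are deterministic, lie in $[0,1/L]$, and are constant within each round;
- its output is a convex combination of $\hat x_0,\dots,\hat x_T$ with deterministic weights.

The stepsizes and weights may depend on the problem.

**Theorem 4.** Take any problem with $\sigma=0$, with parameters $L,B,\zeta$ and drift $\Delta$. Let

$$U=\min\Big\{LB^2,\ \inf_{0<\gamma\le1/(LH)}\Big(\frac{B^2}{\gamma T}+\Delta(\gamma)\Big)\Big\}.$$

There is a problem on $\mathbb R^2$ with exact gradients, the same $L$ and $B$, heterogeneity at most $\zeta$, and drift at most $\Delta$ at every stepsize, on which every admissible run has error $\Omega(U)$.

On every such problem, Theorem 2 or the output $x_0$ gives error $\mathcal O(U)$. So $U$ is the best error that admissible runs can guarantee on this class, up to absolute constants.

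**Theorem 5.** Let $p\ge2$ and $L,\Lambda>0$. Consider one of two settings:

- (i) exact gradients and $\zeta_p=\zeta>0$, in which case put $s=\zeta$;
- (ii) identical data with Gaussian noise of variance $\sigma^2>0$, in which case put $s=\sigma/\sqrt H$.

Let $w=(sB^2/(\Lambda R))^{1/(p+1)}$. Suppose that $w\le B/3$ and $\Lambda w^{p-2}\le L$, and in setting (i) also that $\Lambda w^{p-1}\le\zeta$. Then there is a problem satisfying Assumptions 1 and 2 on which every admissible run has expected error $\Omega_p(\mathcal R_p)$ in setting (i), and $\Omega_p(\min\{\sigma B/\sqrt T,\mathcal R_p\})$ in setting (ii).

For $p>2$, the conditions on $w$ hold for all large $R$. Thus the last terms of Corollaries 1 and 2 are tight.

**Scope.** These lower bounds concern classes of problems, and an individual problem may be easier. With noise, we prove tightness only under Assumption 2, not for every function $\Delta$.

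## 5 Examples

**Anisotropic curvature.** Suppose that $D_m(x_*+v)\le\frac12v^\top\mathbf A_mv$ for all $v$. For logistic regression with feature vector $a$, one can take $\mathbf A_m=\frac14\mathbb E\,aa^\top$. If $\Sigma_m$ is the covariance of $\xi^m$, then

$$\Delta(\gamma)\le\frac{\gamma^2}{2M}\sum_m\Big((H-1)\operatorname{tr}(\mathbf A_m\Sigma_m)+(H-1)^2b_m^\top\mathbf A_mb_m\Big).$$

For identical data, isotropic noise and $\operatorname{tr}\mathbf A_m=\mathcal O(L)$, this improves (5) by a factor of order $d$.

**An outlying node.** Let $\phi$ be the Huber loss with threshold 1. Take $f_m=\phi$ for $m<M$ and $f_M(x)=\phi(x-3)$. Then $x_*=\zeta^2=1/(M-1)$, and $D_M$ vanishes on $(-\infty,2]$. For $\gamma H\le1$ we get $\Delta(\gamma)\le\frac{\gamma^2(H-1)^2}{2M(M-1)}$, which improves (5) by a factor $M$.

**A margin condition.** Consider Huber regression with $\|a\|\le1$. Suppose that on each node, for all $u>0$, the residual at $x_*$ is within distance $u$ of $[-1,1]$ with probability at most $Cu^q$. Only samples within distance $\|v\|$ contribute to $D_m(x_*+v)$, and each contributes at most $\|v\|^2/2$. So Assumption 2 holds with $p=2+q$ and $\Lambda=C/2$, although the gradients at $x_*$ are not small.

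# Supplementary Material

## 6 Basic Facts and Notation

Each $D_m$ is convex, nonnegative and zero at $x_*$. Since $\sum_mb_m=0$, we have $\frac1M\sum_mD_m=f-f_*$. By smoothness and induction, all iterates have finite second moments.

Split each gradient as $g_t^m=\xi_t^m+d_t^m$, where $\xi_t^m=\nabla f_m(x_*,z_t^m)$. Let $\mathbb E_t$ denote expectation given all samples drawn before step $t$. Every convex $L$-smooth function $\varphi$ satisfies

$$\|\nabla\varphi(x)-\nabla\varphi(y)\|^2\le2L\big(\varphi(x)-\varphi(y)-\langle\nabla\varphi(y),x-y\rangle\big).$$

Applying this to $f_m(\cdot,z_t^m)$ and using Jensen's inequality gives

$$\mathbb E_td_t^m=\nabla D_m(x_t^m),\qquad\|\nabla D_m(x_t^m)\|^2\le\mathbb E_t\|d_t^m\|^2\le2LD_m(x_t^m).\tag{6}$$

If $1=v_0\le v_1\le\dots\le v_n$, then for any real numbers $c_i$,

$$\sum_{i\le n}\frac{c_i}{v_i}\le\max_{j\le n}\sum_{i\le j}c_i.\tag{7}$$

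Indeed, summation by parts writes the left side as a convex combination of the partial sums.

**Proof of Lemma 1.** Each map $\gamma\mapsto D_m(x_*+\gamma v)$ is convex on $\mathbb R$, nonnegative and zero at 0. Expectations, averages and maxima preserve these properties. Inequality (5) follows from $D_m(x_*+v)\le\frac L2\|v\|^2$ and

$$\frac1M\sum_m\mathbb E\|S_k^m\|^2=k\sigma^2+k^2\zeta^2.$$

So $\Delta$ is finite, hence continuous, and it is nondecreasing on $[0,\infty)$.

For the last claim, use the Marcinkiewicz–Zygmund inequality in Hilbert space. For i.i.d. centered vectors $Z_j$ and $p\ge2$, it gives $\mathbb E\|\sum_{j\le k}Z_j\|^p\le C_pk^{p/2}\mathbb E\|Z_1\|^p$, where $C_p$ depends only on $p$. Apply it to $S_k^m-kb_m$. ∎

The next lemma is a scalar form of the linear-decay argument of Zamani and Glineur (2023) and Defazio et al. (2023). We need its last two conclusions because our gradients are unbounded.

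**Lemma 2.** Let $0=s_0<\dots<s_{n+1}=N$. For $i\le n$, put $h_i=s_{i+1}-s_i$ and $v_i=N/(N-s_i)$. Given $e_0,\dots,e_n\ge0$, put $\Gamma_i=\sum_{j<i}(v_{j+1}-v_j)e_j$. Suppose that

$$\sum_{i\le j}h_i(v_ie_i-\Gamma_i)\le K\qquad\text{for all }j\le n.$$

Then $e_n\le K/N$, $\ \Gamma_i/v_i\le K/N$ for all $i\le n$, and $\sum_{i\le n}h_ie_i\le2K$.

*Proof.* Taking $j=0$ shows that $K\ge0$. For $i<n$ we have $(N-s_{i+1})(v_{i+1}-v_i)=h_iv_i$, so

$$h_i(v_ie_i-\Gamma_i)=(N-s_{i+1})\Gamma_{i+1}-(N-s_i)\Gamma_i.$$

For $i=n$, the left side equals $Ne_n-(N-s_n)\Gamma_n$. The partial sums therefore equal $N\Gamma_{j+1}/v_{j+1}$ for $j<n$, and $Ne_n$ for $j=n$. This proves the first two claims. By (7), $\sum_ih_ie_i\le K+\sum_ih_i\Gamma_i/v_i\le2K$. ∎

## 7 Proofs for Identical Data

### 7.1 Preliminary Lemma

This subsection is valid in both data regimes. Let $q_0^m=x_0-x_*$ and $q_{t+1}^m=q_t^m-\gamma g_t^m$, where the vectors $q^m$ are averaged at synchronization times. This recursion uses the constant $\gamma$ even when $\gamma_t$ decays.

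Let $\tau(t)$ be the last synchronization time not exceeding $t$. Put $W_t^m=\sum_{s=\tau(t)}^{t-1}\xi_s^m$, which has the law of $S_k^m$ with $k=t-\tau(t)<H$. Fix $\beta\in\{0,1\}$ and define

$$y_t^m=q_t^m+\beta\gamma W_t^m,\qquad\tilde y_{t+1}^m=y_t^m-\gamma(g_t^m-\beta\xi_t^m).$$

We draw one extra sample at $t=T$, so that $\tilde y_{T+1}^m$ is defined. Let $P_t=\frac1M\sum_m\mathbb E\|y_t^m\|^2$, and define $\tilde P_t$ from $\tilde y_t^m$ in the same way. Note that $P_0=B^2$.

**Lemma 3.** If $t\le T$ is not a synchronization time, then $P_t=\tilde P_t$. If $t=t_{r+1}$, then

$$P_t\le\tilde P_t+\frac{\beta\gamma^2H_r\sigma^2}{M-1}.$$

*Proof.* In the first case $y_t^m=\tilde y_t^m$. In the second, every $y_t^m$ equals $\frac1M\sum_j(V_j+Z_j)$, where

$$V_j=\tilde y_t^j,\qquad Z_j=-\beta\gamma\sum_{s=t_r}^{t-1}\xi_s^j.$$

Condition on the start of the round. The pairs $(V_j,Z_j)$ are then independent, and $\sum_j\mathbb EZ_j=0$. Writing $\operatorname{Var}V=\mathbb E\|V-\mathbb EV\|^2$, we have

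$$\mathbb E\Big\|\frac1M\sum_j(V_j+Z_j)\Big\|^2=\Big\|\frac1M\sum_j\mathbb EV_j\Big\|^2+\frac1{M^2}\sum_j\operatorname{Var}(V_j+Z_j).$$

Young's inequality gives $\operatorname{Var}(V_j+Z_j)\le M\operatorname{Var}V_j+\frac M{M-1}\operatorname{Var}Z_j$. With Jensen's inequality for the first term, the right side is at most

$$\frac1M\sum_j\mathbb E\|V_j\|^2+\frac1{M(M-1)}\sum_j\operatorname{Var}Z_j.$$

Finally, $\sum_j\operatorname{Var}Z_j=\beta\gamma^2H_rM\sigma^2$. ∎

### 7.2 Proof of Theorem 1

Here every $D_m$ equals $D=f-f_*$. Put

$$a_t=\frac1M\sum_m\mathbb ED(x_t^m),\qquad I_t=\frac1M\sum_m\mathbb E\langle\nabla f(x_t^m),y_t^m\rangle.$$

*Upper bound on $\sum I_t$.* The vector $g_t^m-\beta\xi_t^m=d_t^m+(1-\beta)\xi_t^m$ has conditional mean $\nabla f(x_t^m)$. By (6),

$$\tilde P_{t+1}\le P_t-2\gamma I_t+4\gamma^2La_t+2(1-\beta)\gamma^2\sigma^2.$$

Sum over $t$, using Lemma 3, $\frac1{M-1}\le\frac2M$ and $2\gamma L\le\frac14$. For every $n\le T$,

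$$\sum_{t\le n}I_t\le\frac{B^2}{2\gamma}+(n+1)\gamma\sigma^2\Big(1-\beta+\frac\beta M\Big)+\frac14\sum_{t\le n}a_t.\tag{8}$$

*Lower bound on $I_t$.* Set $v_t=1$ in case (a), and $v_t=\frac{T+1}{T+1-t}$ in case (b). In both cases $v_0=1$ and $v_{t+1}\gamma_t=\gamma$ for $t<T$. A local step therefore adds $(v_{t+1}-v_t)x_t^m$ to the vector $v_tx_t^m-q_t^m$, and a synchronization averages this vector over $m$. By induction,

$$v_tx_t^m-y_t^m=(x_*-\beta\gamma W_t^m)+\sum_{s<\tau(t)}(v_{s+1}-v_s)\hat x_s+\sum_{\tau(t)\le s<t}(v_{s+1}-v_s)x_s^m.\tag{9}$$

The coefficients on the right are nonnegative and sum to $v_t$. By convexity,

$$\langle\nabla f(x_t^m),y_t^m\rangle\ge v_tD(x_t^m)-v_tD(x_t^m-y_t^m/v_t).$$

Apply Jensen's inequality to the last term through (9), and use $\mathbb ED(\hat x_s)\le a_s$. With $\Gamma_t=\sum_{s<t}(v_{s+1}-v_s)a_s$, we obtain

$$I_t\ge v_ta_t-\Gamma_t-\beta\Delta(\gamma).\tag{10}$$

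*Conclusion.* Let $\mathcal E=\min\{\gamma\sigma^2,\gamma\sigma^2/M+\Delta(\gamma)\}$. Combining (8) and (10) with the better choice of $\beta$ gives

$$\sum_{t\le n}(v_ta_t-\Gamma_t)\le\frac{B^2}{2\gamma}+(n+1)\mathcal E+\frac14\sum_{t\le n}a_t\qquad(n\le T).$$

In case (a), $\Gamma_t=0$. Taking $n=T-1$ gives $\sum_{t<T}a_t\le B^2/\gamma+2T\mathcal E$, and Jensen's inequality finishes the proof.

In case (b), apply Lemma 2 with $s_i=i$, $N=T+1$, $e_i=a_i$ and

$$K=\frac{B^2}{2\gamma}+N\mathcal E+\frac14\sum_{t\le T}a_t.$$

It gives $\sum_{t\le T}a_t\le2K$, so $K\le B^2/\gamma+2N\mathcal E$. It also gives $\mathbb ED(\hat x_T)=a_T\le K/N$. ∎

## 8 Proofs for Heterogeneous Data

### 8.1 Preliminary Lemma

Fix a node $m$ and a round of length $h$ with stepsize $\alpha\ge0$, and condition on the start of the round. In this subsection, steps are indexed within the round, so the local iterates are $x=x_0,x_1,\dots,x_{h-1}$. Write

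$$\bar d_k=\nabla D_m(x_k),\qquad S_k=\sum_{j<k}\xi_j,\qquad A^m=\sum_{k<h}\mathbb ED_m(x_k).$$

**Lemma 4.** For every $u\in\mathbb R^d$, the quantity $J=\sum_{k<h}\mathbb E\langle\bar d_k,x-u\rangle$ satisfies

$$J\ge(1-\alpha Lh)A^m-\sum_{k<h}\mathbb ED_m(u-\alpha S_k),\tag{11}$$

$$J\ge hD_m(x)-3\alpha LhA^m-\sum_{k<h}\mathbb ED_m\big(u-\alpha S_k+\alpha(h-1-k)b_m\big).\tag{12}$$

*Proof.* We have $x_k=x-\alpha S_k-\alpha\sum_{j<k}d_j$. For any fixed vector $\eta_k$, convexity of $D_m$ at $x_k$ gives

$$\langle\bar d_k,x-u\rangle\ge D_m(x_k)-D_m(u-\alpha S_k+\eta_k)+\langle\bar d_k,\eta_k\rangle+\alpha\sum_{j<k}\langle\bar d_k,d_j\rangle.$$

By Young's inequality and (6),

$$\mathbb E\langle\bar d_k,d_j\rangle\ge-L\,\mathbb E\big[D_m(x_k)+D_m(x_j)\big].$$

Each index lies in $h-1$ pairs $j<k$. Summing over $k$ therefore gives

$$J\ge(1-\alpha Lh)A^m+\sum_k\mathbb E\langle\bar d_k,\eta_k\rangle-\sum_k\mathbb ED_m(u-\alpha S_k+\eta_k).\tag{13}$$

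Taking $\eta_k=0$ proves (11).

Now take $\eta_k=\alpha(h-1-k)b_m$. Convexity gives $D_m(x_{j+1})\ge D_m(x_j)-\alpha\langle\bar d_j,g_j\rangle$, and $g_j$ has conditional mean $b_m+\bar d_j$. Hence

$$\mathbb ED_m(x_k)\ge D_m(x)-\alpha\sum_{j<k}\mathbb E\big[\langle\bar d_j,b_m\rangle+\|\bar d_j\|^2\big].$$

Sum over $k<h$. The index $j$ occurs $h-1-j$ times, so (6) yields

$$A^m+\sum_j\mathbb E\langle\bar d_j,\eta_j\rangle\ge hD_m(x)-2\alpha LhA^m.$$

Substituting this into (13) proves (12). ∎

### 8.2 Proof of Theorem 2

Let $\alpha_r$ be the stepsize of round $r$, and put $\lambda=\gamma LH$.

- In case (a), set $N=T$ and $v_r=1$. The rounds are $r=0,\dots,R-1$.
- In case (b), set $N=T+H$ and $v_r=N/(N-t_r)$ for $r\le R$. For the analysis only, append a round $R$ with $H_R=H$, $t_{R+1}=N$ and $\alpha_R=0$.

In both cases $\sum_rH_r=N$ and $v_r\alpha_r\le\gamma$. Also $v_{r+1}\alpha_r=\gamma$ for $r<R$. Define

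$$X_r=\hat x_{t_r},\qquad e_r=\mathbb Ef(X_r)-f_*,\qquad\Gamma_r=\sum_{s<r}(v_{s+1}-v_s)e_s,$$

$$G_r=\frac1M\sum_m\sum_{t=t_r}^{t_{r+1}-1}g_t^m,\qquad A_r=\frac1M\sum_m\sum_{t=t_r}^{t_{r+1}-1}\mathbb ED_m(x_t^m),\qquad A=\sum_rA_r.$$

Let $q_r=x_0-x_*-\gamma\sum_{s<r}G_s$ and $I_r=\mathbb E\langle G_r,q_r\rangle$.

*Upper bound on $\sum I_r$.* The part of $G_r$ made of the $\xi_t^m$ has mean zero and second moment $H_r\sigma^2/M$. By (6), the part made of the $d_t^m$ has second moment at most $2LH_rA_r$. Thus

$$\mathbb E\|G_r\|^2\le\frac{2H_r\sigma^2}{M}+4LHA_r.$$

Expanding $\|q_r-\gamma G_r\|^2$ and telescoping gives, for every round $n$,

$$\sum_{r\le n}I_r\le\frac{B^2}{2\gamma}+\frac{N\gamma\sigma^2}{M}+2\lambda A.\tag{14}$$

*Lower bounds on $I_r$.* Put $u_r=X_r-q_r/v_r$. Since $X_{r+1}=X_r-\alpha_rG_r$, induction gives

$$v_ru_r=x_*+\sum_{s<r}(v_{s+1}-v_s)X_s.$$

For any vector $V$, Jensen's inequality and $v_r\alpha_r\le\gamma$ imply

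$$v_rD_m(u_r+\alpha_rV)\le D_m(x_*+\gamma V)+\sum_{s<r}(v_{s+1}-v_s)D_m(X_s).\tag{15}$$

We use this with $V=-S_k^m+jb_m$, where $0\le j,k<H$. Since $jb_m=\mathbb ES_j^m$, two more applications of Jensen's inequality give

$$\frac1M\sum_m\mathbb ED_m(x_*+\gamma V)\le\frac1{2M}\sum_m\mathbb E\big[D_m(x_*-2\gamma S_k^m)+D_m(x_*+2\gamma S_j^m)\big]\le\Delta(2\gamma).\tag{16}$$

The vector $q_r=v_r(X_r-u_r)$ is known at the start of round $r$, and $\sum_mb_m=0$. So $I_r$ equals $v_r$ times the expected average over nodes of the quantity $J$ in Lemma 4, with $x=X_r$ and $u=u_r$. Combining (11) and (12) with (15) and (16) gives

$$I_r\ge(v_r-\lambda)A_r-H_r\big(\Gamma_r+\Delta(2\gamma)\big),\tag{17}$$

$$I_r\ge H_r\big(v_re_r-\Gamma_r-\Delta(2\gamma)\big)-3\lambda A_r.\tag{18}$$

*Conclusion.* Set

$$Q=\frac{B^2}{2\gamma}+\frac{N\gamma\sigma^2}{M}+N\Delta(2\gamma),\qquad K=Q+5\lambda A.$$

By (14) and (18),

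$$\sum_{r\le n}H_r(v_re_r-\Gamma_r)\le K\qquad\text{for every round }n.\tag{19}$$

In case (a), $\Gamma_r=0$, so (19) and Jensen's inequality bound the error by $K/N$. Summing (17) and using (14) gives $(1-\lambda)A\le Q+2\lambda A$. Since $\lambda\le\frac14$, we get $A\le4Q$ and $K\le6Q$.

In case (b), Lemma 2 with $s_r=t_r$ gives $e_R\le K/N$ and $\Gamma_r/v_r\le K/N$. Divide (17) by $v_r\ge1$ and sum over $r$. By (7) and (14),

$$(1-\lambda)A\le\sum_r\frac{I_r}{v_r}+K+N\Delta(2\gamma)\le2Q+7\lambda A.$$

Since $\lambda\le\frac1{10}$, we get $A\le10Q$ and again $K\le6Q$.

In both cases the error is at most $6Q/N$. As $N\ge T$, the theorem follows. ∎

### 8.3 Proof of Theorem 3

Use Section 7.1 with $\beta=1$. With a constant stepsize, $q_t^m=x_t^m-x_*$. Therefore

$$x_t^m-y_t^m=x_*-\gamma W_t^m,\qquad\tilde y_{t+1}^m=y_t^m-\gamma d_t^m.$$

Strong convexity and (6) give

$$\mathbb E_t\|\tilde y_{t+1}^m\|^2\le(1-\gamma\mu)\|y_t^m\|^2-2\gamma(1-\gamma L)D_m(x_t^m)+2\gamma D_m(x_*-\gamma W_t^m).$$

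Hence $\tilde P_{t+1}\le(1-\gamma\mu)P_t+2\gamma\Delta(\gamma)$. By Lemma 3,

$$P_T\le(1-\gamma\mu)^TB^2+\frac{2\Delta(\gamma)}\mu+\frac{\gamma^2\sigma^2}{M-1}\sum_{r<R}H_r(1-\gamma\mu)^{T-t_{r+1}}.$$

Each step $t$ of round $r$ satisfies $t_{r+1}\le\min\{T,t+H\}$. The last sum is thus at most

$$\sum_{j\ge1}(1-\gamma\mu)^{\max\{j-H,0\}}=H-1+\frac1{\gamma\mu}.$$

Finally, $P_T=\mathbb E\|\hat x_T-x_*\|^2$. ∎

## 9 Proofs of the Lower Bounds

### 9.1 A Hard Instance

In this section, $(x,y)$ denotes a point of $\mathbb R^2$. The initial point is $(B,0)$, the minimizer is the origin, and $c=10^{-4}$.

Let $\psi(u)$ equal $0$ for $u\le0$, $u^2/2$ on $[0,1]$, and $u-\frac12$ for $u\ge1$. Given $\epsilon,w>0$, put $X=3x/B$, $Y=y/w$ and

$$F(x,y)=\epsilon\big[\psi(X-1)+4\psi(Y-X-1)+4\psi(-Y-X-1)\big].$$

The function $F$ is convex, nonnegative, zero at the origin, and $\epsilon(81/B^2+8/w^2)$-smooth. Its first term pulls $X$ toward the minimizers. The other two push $X$ away as soon as a node drifts in the $y$ direction.

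**Lemma 5.** Let $\epsilon\le cL\min\{B,w\}^2$. Consider either of the following problems.

- (i) Half of the nodes hold $F+\zeta y$ and half hold $F-\zeta y$, where $\epsilon\le c\min\big\{w\zeta,\frac{\zeta B^2}{wR}\big\}$.
- (ii) Every node samples the loss $F+zy$ with $z\sim\mathcal N(0,\sigma^2)$, where $\epsilon\le c\min\big\{\frac{\sigma B}{\sqrt T},\frac{\sigma B^2}{wR\sqrt H}\big\}$.

Then Assumption 1 holds with $D_m=f=F$, and every admissible run has expected error at least $\epsilon/2$.

*Proof.* The smoothness constant is at most $89cL\le L$, and $\nabla F(0,0)=0$. This gives the first claim.

Put $\rho=9\epsilon/B^2$. Any stepsize $\alpha\le1/L$ satisfies $\alpha\rho\le9c\le\frac12$. A local step gives

$$X^+\ge X-\alpha\rho+4\alpha\rho\,\mathbf 1\{|Y|\ge X+2\}.\tag{20}$$

A local step decreases $X$ only when $X>1$, so $X\ge0$ at all times. Also $|\partial_yF|\le4\epsilon/w$ everywhere.

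In (i), the two halves are mirror images under $y\mapsto-y$, so $y=0$ at every synchronization. In (ii), the nodes are exchangeable. In both problems, $\mathbb EX$ is the same on every node and is unchanged by averaging.

We track $\nu=\min\{\mathbb EX,3\}$, which starts at 3, and show that $\nu\ge2$ at all times. This suffices, because Jensen's inequality then gives

$$\mathbb EF(\text{output})\ge\epsilon\psi(\mathbb EX_{\rm out}-1)\ge\epsilon/2.$$

*The effect of one round.* Rounds with zero stepsize change nothing, so fix a round with stepsize $\alpha>0$. By (20), each step lowers $\nu$ by at most $\alpha\rho$. Call an integer $k_0\ge1$ an *escape time* if

$$\mathbb P(|Y_k|<18)\le\tfrac14\qquad\text{for all local steps }k_0\le k<H.$$

Consider such a step $k$. If $\mathbb EX\le4$, Markov's inequality gives $\mathbb P(X>16)\le\frac14$. The event in (20) then has probability at least $\frac12$, so $\mathbb EX^+\ge\mathbb EX+\alpha\rho$. If $\mathbb EX>4$, then $\mathbb EX^+>3$. In either case,

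$$\nu^+\ge\min\{\nu+\alpha\rho,3\}.$$

So if $k_0$ is an escape time, $\nu$ drops by at most $\alpha\rho\min\{k_0,H\}$ during the round. If moreover $k_0=1$, the drop is at most $\frac12$, and the second step undoes it, since $H\ge2$. It remains to show that the drops in all other rounds sum to at most $\frac12$.

*Problem (i).* Since $4\epsilon/w\le\zeta/2$, we have $|y_k|\ge k\alpha\zeta/2$. Thus $k_0=\lceil36w/(\alpha\zeta)\rceil$ is an escape time. If $k_0\ge2$, then $\alpha k_0\le72w/\zeta$. These rounds contribute at most $72\rho wR/\zeta\le648c<\frac12$.

*Problem (ii).* Let $k_0=\lceil(80w/(\alpha\sigma))^2\rceil$. We claim that $k_0$ is an escape time whenever

$$4k_0\alpha\epsilon\le w^2.\tag{21}$$

For $k\ge k_0$, write $y_k=y_{k-k_0}+Z+e$, where $Z$ collects the noise and $e$ collects the terms $\partial_yF$. By (21), $|e|\le w$. The variable $Z$ is Gaussian, independent of $y_{k-k_0}$, and has standard deviation at least $80w$. Hence

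$$\mathbb P(|y_k|<18w)\le\mathbb P(|y_{k-k_0}+Z|<19w)\le\frac{38}{80\sqrt{2\pi}}<\frac14.$$

If $k_0=1$, then (21) holds because $\alpha\epsilon\le cw^2$. If $k_0\ge2$, then $k_0\le12800\,w^2/(\alpha\sigma)^2$, and there are two cases.

- If (21) holds, the drop is at most $\alpha\rho\sqrt{k_0H}\le114\rho w\sqrt H/\sigma$.
- If (21) fails, then $\alpha<51200\,\epsilon/\sigma^2$, and the drop is at most $\alpha\rho H\le51200\,\rho H\epsilon/\sigma^2$.

Over all rounds, these drops sum to at most $9(114c+51200c^2)<\frac12$. ∎

### 9.2 Proof of Theorem 4

*Case 1: $\Delta(\frac1{LH})\le LB^2/R$.* Then $U\le2LB^2/R$. We use a pair of quadratics, following the idea of Patel et al. (2024). Let $\theta^2=\frac1{2R}$ and $n_\pm=(\theta,\pm\sqrt{1-\theta^2})$. Give each of the two losses $\frac L2\langle n_\pm,(x,y)\rangle^2$ to half of the nodes. The heterogeneity and the drift are both zero.

From $(x,0)$, taking $k$ local steps of size $\alpha$ leads to

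$$(x,0)-\big(1-(1-\alpha L)^k\big)\theta x\,n_\pm.$$

The average stays on the first axis. Within a round, its first coordinate is multiplied by a factor of at least $1-\theta^2$. Every admissible output therefore has $x\ge B(1-\theta^2)^R\ge B/2$, and its error is at least $LB^2/(16R)\ge U/32$.

*Case 2: $\Delta(\frac1{LH})>LB^2/R$.* By (5), $\zeta>0$. By continuity, some $\gamma_*\in(0,\frac1{LH})$ satisfies

$$\Delta(\gamma_*)=\frac{B^2}{\gamma_*T}=:\delta.$$

Then $U\le2\delta$. Put $w=\gamma_*(H-1)\zeta$ and $\epsilon=cU/2$, so that $\epsilon\le c\min\{LB^2,\delta\}$.

Inequality (5) gives $\delta\le Lw^2$. Since $Lw\le\zeta$, also $\delta\le w\zeta$. Moreover, $\delta=B^2/(\gamma_*HR)\le\zeta B^2/(wR)$. So Lemma 5(i) applies and gives error at least $cU/4$.

This problem has heterogeneity $\zeta$. Since $F(0,y)\le4\epsilon\max\{|y|/w-1,0\}$, its drift at stepsize $\gamma$ is at most $4\epsilon\max\{\gamma/\gamma_*-1,0\}$. For $\gamma\le\gamma_*$ this is zero. For $\gamma>\gamma_*$ it is at most $\delta\gamma/\gamma_*\le\Delta(\gamma)$, by convexity of $\Delta$ and $\Delta(0)=0$. ∎

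### 9.3 Proof of Theorem 5

The definition of $w$ gives $\Lambda w^p=sB^2/(wR)$. Take

$$\epsilon=c\,2^{-p}\Lambda w^p\ \text{ in setting (i)},\qquad\epsilon=c\,2^{-p}\min\Big\{\Lambda w^p,\frac{\sigma B}{\sqrt T}\Big\}\ \text{ in setting (ii)}.$$

The hypotheses on $w$ imply those of Lemma 5, so every admissible run has expected error at least $\epsilon/2$.

Since $w\le B/3$, every point $v=(x,y)$ satisfies $|X|+|Y|\le2\|v\|/w$. Therefore

$$F(v)\le9\epsilon\max\Big\{\frac{2\|v\|}{w}-1,0\Big\}\le9\epsilon\Big(\frac{2\|v\|}{w}\Big)^p\le\Lambda\|v\|^p,$$

and Assumption 2 holds.

In setting (i), $\Lambda w^p=\mathcal R_p$. In setting (ii), the ratio $\sigma_p/\sigma$ depends only on $p$, so $\Lambda w^p=\Omega_p(\mathcal R_p)$. ∎
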